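# Real Progress: A Guarantee for the Parameter-Free Ladder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Hardt proved that the Ladder mechanism with a fixed step size maintains an accurate leaderboard. For practical use they proposed a different, parameter-free mechanism, which accepts a submission when it beats the leader in a paired $t$-test. Adaptive submissions violate the assumptions of that test, and the mechanism came without a guarantee.

We ask what fraction of the progress displayed by this mechanism is real. For the $0/1$-loss, $k$ adaptive submissions and critical value $z$, we show that the spurious fraction is at most $\sqrt{\log k}/z$, up to factors polylogarithmic in the sample size $n$. This is what a Bonferroni correction would give for comparisons fixed in advance, and it is tight up to those factors. It holds for progress as small as $\mathrm{polylog}(kn)/n$, although the mechanism is deterministic and releases exact scores. The proof rests on an encoding argument of the kind used for the switching lemma.

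We also find the limits of the mechanism. With the original critical value its worst-case leaderboard error is constant, and with the best one it is $\tilde\Theta(n^{-1/4})$. For real-valued losses it is constant at every critical value $z\ge1$.

## 1 Introduction

Late in a machine learning competition, most submissions are small modifications of the current leader. Two such classifiers agree on nearly every test point, so the difference of their losses can be measured far more precisely than either loss. The parameter-free Ladder of Blum and Hardt [BH15] exploits this. It publishes a new score whenever a paired $t$-test finds a significant improvement, even one far below $1/\sqrt n$.

This sensitivity defeats the analysis of the original Ladder. That analysis counts the updates of the leaderboard and charges a few bits for each. A paired test can allow nearly $n$ updates, and nearly $n$ bits can be enough to overfit badly. Blum and Hardt accordingly present their test as a heuristic. They note that it ignores both multiple comparisons and the dependence of the submissions on the sample.

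The usual remedy for multiple comparisons is a larger critical value. Dependence looks more dangerous. A participant might spend a little real progress on many tiny updates, learn about the sample from each, and combine what was learned into one large false improvement. The room gained could then pay for further updates. Counting bits does not rule out such a cycle. This leads to our question: *when the parameter-free Ladder displays some amount of progress, how much of it is real?*

### 1.1 Our Contributions

We study the mechanism with a general critical value $z\ge1$. The original has $z=1$. Let $\Delta$ be the displayed progress since the first submission, and let $\Delta^*$ be the decrease in the leader's true loss. Our main results concern losses with values in $\{0,1\}$.

1. We show that for $\sqrt{\log(kn)\log n}\lesssim z\le\sqrt n$, against any adaptive analyst, with high probability and at all times,
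$$|\Delta-\Delta^*|\le O\!\left(\frac{\sqrt{\log(kn)}}{z}\,\log^{3/2}\frac2\Delta\right)\cdot\Delta .$$
Thus a polylogarithmic critical value makes almost all displayed progress real. Counting bits gives $\sqrt\Delta$ in place of $\Delta\log^{3/2}(2/\Delta)$, which certifies nothing when $\Delta<\log(kn)/z^2$. A lower bound shows that for $k\ge n^2$ only the factor $\log^{3/2}(2/\Delta)$ could be improved.

2. We derive this from a bound for every acceptance rule that is monotone in the numbers of corrected and newly introduced errors, including "keep it if it is better". Up to logarithms, an accepted submission that changes the loss on $v$ test points adds only $\sqrt v/n$ to the bound on the total bias. Rejected submissions enter only through $\log k$.

Two further results, with elementary proofs, mark the limits of this guarantee.

3. We determine the worst-case leaderboard error up to a constant factor for all $k\ge n$ and $1\le z\le\sqrt n/2$. It is constant at $z=1$. For $k$ polynomial in $n$, its minimum over $z$ is $\Theta((\log n/n)^{1/4})$.

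4. For the absolute loss, we give an attack with $n/2+1$ submissions that displays constant progress, none of it real, for every $z\ge1$.

### 1.2 Related Work

The fixed-step Ladder has leaderboard error $O((\log(kn)/n)^{1/3})$ [BH15], by a description length argument of the type studied in [DFH+15]. Hardt [Har17] improved the exponent to $2/5$ by adding noise. He also proved a lower bound of order $n^{-1/3}$ for a class of mechanisms that includes the parameter-free Ladder. Neto et al. [Net+16] found that the Ladder can overfit severely on small samples, and Zheng [Zhe15] studied a simplified Ladder. The paired rule also appears in recent experiments on one-bit feedback [IoP26]. We know of no earlier accuracy guarantee for it.

Much is now known about the additive error of other mechanisms. Gribelyuk et al. [GLL+26] answer $k$ adaptive queries to accuracy $\alpha$ from a nearly optimal $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. Allouah and Duchi [AD26] treat leaderboards with several criteria. We do not improve these minimax rates. Our subject is the relative error of an existing noiseless mechanism.

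Closer in spirit, Feldman and Steinke [FS17, FS18] obtain errors that scale with the standard deviation of each query, at a cost polynomial in the number of informative answers. Mania et al. [MMS+19] use similarity between models to sharpen union bounds. In differential privacy, Kaplan, Mansour and Stemmer [KMS21] charge a positive answer only to the data points that contribute to it. Our accounting is similarly local, but the mechanism has no noise to support it.

The proof borrows three ideas. The encoding is modeled on Razborov's proof [Raz95] of Håstad's switching lemma [Hås86]. The use of monotonicity follows Kane's bound on the average sensitivity of an intersection of halfspaces [Kan14]. Finally, we introduce an observer who knows the distribution, as in the monitor argument of [BNS+16], and we shift its noise as in the analysis of the sparse vector technique [DR14].

### 1.3 Preliminaries

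Let $\Omega=X\times Y$, and let $S$ consist of $n\ge2$ i.i.d. draws from a distribution $\mathcal D$ on $\Omega$. For a classifier $f$, write $\ell_f(x,y)=\ell(f(x),y)$. Its empirical and true losses are $R_S(f)$ and $R_{\mathcal D}(f)$. **Except in Section 5, the loss takes values in $\{0,1\}$.** The number of classes is arbitrary.

We view $S$ as a counting measure and put $\mu=n\mathcal D$. For a function $h$ on $\Omega$, let
$$S(h)=\sum_{\omega\in S}h(\omega),\qquad \mathrm{dev}(h)=S(h)-\mu(h).$$
Sets are identified with their indicators. We may assume that $\mathcal D$ has no atoms, by appending to each point a uniform coordinate that classifiers ignore. Logarithms are natural unless a base is shown, and asymptotic notation hides absolute constants.

## 2 Sequential and Adaptive Paired Tests

We use the model of [BH15]. An analyst submits classifiers $f_1,\dots,f_k$, each a function of the mechanism's earlier outputs. The analyst may know $\mathcal D$, but has no other access to $S$. Randomized analysts are covered by conditioning on their coins.

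> **Input:** Sample $S$ of size $n$, critical value $z\ge1$.
>
> - Receive $f_1$. Set the leader $g_1\leftarrow f_1$ and output $R_1\leftarrow[R_S(f_1)]_{1/n}$.
> - **For** $t=2,\dots,k$:
>   1. Receive $f_t$. Let $\mathrm{sd}_t$ be the sample standard deviation on $S$ (with denominator $n-1$) of $d_t=\ell_{g_{t-1}}-\ell_{f_t}$.
>   2. **If** $R_S(f_t)<R_{t-1}-z\cdot\mathrm{sd}_t/\sqrt n$, *accept*: set $g_t\leftarrow f_t$ and $R_t\leftarrow[R_S(f_t)]_{1/n}$.
>   3. **Else** set $g_t\leftarrow g_{t-1}$ and $R_t\leftarrow R_{t-1}$.
>   4. Output $R_t$.

*Figure 1: The parameter-free Ladder with critical value $z$. Brackets denote rounding to a multiple of $1/n$, which has no effect for $\{0,1\}$-valued losses.*

Let $P_t=S(\{d_t=1\})$ count the errors that $f_t$ corrects, and let $Q_t=S(\{d_t=-1\})$ count those it introduces. Put $v_t=P_t+Q_t$. Since $(n-1)\,\mathrm{sd}_t^2=v_t-(P_t-Q_t)^2/n$, round $t$ is accepted exactly when
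$$P_t-Q_t>\zeta\sqrt{v_t},\qquad\text{where }\ \zeta^2=\frac{z^2n}{n-1+z^2}.\tag{1}$$
For $1\le z\le\sqrt n$ we have $\max\{1,z/\sqrt2\}\le\zeta\le z$. The ratio $(P-Q)/\sqrt{P+Q}$ increases with $P$ and decreases with $Q$, so the mechanism is a special case of the following.

**Definition 2.1.** A *monotone Ladder* first releases $R_S(f_1)$. In each round $t\ge2$ it makes $f_t$ the leader if $(P_t,Q_t)$ lies in an acceptance set. This set may depend on earlier outputs, and it is closed under increasing $P$ and decreasing $Q$. On acceptance the mechanism may release $(P_t,Q_t)$. Otherwise it reveals only the rejection.

We write $\mathrm{Acc}_t$ for the set of accepted rounds in $\{2,\dots,t\}$.

### 2.1 Displayed and Real Progress

**Definition 2.2.** The *displayed progress* and the *real progress* after round $t$ are
$$\Delta_t=R_S(f_1)-R_S(g_t),\qquad \Delta_t^*=R_{\mathcal D}(f_1)-R_{\mathcal D}(g_t).$$

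We also use the leaderboard error of [BH15],
$$\mathrm{lberr}=\max_{t\le k}\Big|\min_{i\le t}R_{\mathcal D}(f_i)-R_t\Big|.$$

Rule (1) has two simple consequences. An accepted round has $v_j\ge P_j-Q_j>\zeta\sqrt{v_j}$, so
$$v_j\ge P_j-Q_j>\zeta^2\quad(j\in\mathrm{Acc}_t),\qquad \sum_{j\in\mathrm{Acc}_t}\sqrt{v_j}\le\frac{n\Delta_t}\zeta.\tag{2}$$
A rejected submission improves on the displayed score by at most $z/\sqrt n$. Hence $R_t-z/\sqrt n\le\min_{i\le t}R_S(f_i)\le R_t$, and
$$\mathrm{lberr}\le\max_{i\le k}|R_S(f_i)-R_{\mathcal D}(f_i)|+\frac z{\sqrt n}.\tag{3}$$

## 3 The Bias of a Monotone Ladder

Our main theorem bounds the bias of anything that the analyst can compute. The parameters $V$ and $M$ describe a range of scales from $V$ to $4^MV$, which we choose later.

**Theorem 3.1.** *There is a constant $c$ such that the following holds. Run a monotone Ladder for $k$ rounds against any analyst, and let $\sigma\colon\Omega\to\{-1,0,1\}$ be determined by the outputs. Fix an integer $1\le M\le\log_2(2n)$ and numbers $L\ge c\log(kn)$ and $V\ge2^{16}ML$. With probability at least $1-e^{-L/2}$,*
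$$\mathrm{dev}(\sigma)\le c\sqrt L\left(M^{3/2}\sum_{t\in\mathrm{Acc}_k}\sqrt{v_t+V}\;+\;2^M\sqrt V\;+\;\frac{S(\sigma^2)}{2^M\sqrt V}\right).$$

Here is the idea. At each scale we take a union bound over the large updates only. The small updates can be recovered from a slightly incomplete sample, provided we tilt the distribution against each of them. The price of this tilt is the bias of the small updates themselves, and it would compound from one scale to the next. To prevent that, an auditor sets biased regions aside before an update can use them. The bias that the auditor finds pays for the auditing. The auditor exists only in the proof, and neither the mechanism nor the analyst sees it.

*Proof.* The first output takes at most $n+1$ values. We fix one and treat it as the first output regardless of $S$, extending the analyst, the acceptance sets and $\sigma$ to output sequences that could not otherwise occur. A union bound over this value comes at the end.

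For integers $m\ge0$ put
$$V_m=4^mV,\qquad\lambda_m=\sqrt{L/V_m},\qquad a_m=\sqrt{LV_m},\qquad K=16\sqrt M.$$
Then $a_m=\lambda_mV_m=L/\lambda_m$ and $K\lambda_m\le1/16$.

**The audited run.** We describe a sequence of *tests*, each of which either *fires* or is *silent*. A test that fires has a *region* in $\Omega$ and an integer *level* $s\ge1$. For $0\le m\le M$, let $C_m$ be the union of the regions of the tests of level at most $m$ that have fired so far. Thus $C_0=\emptyset$. We also put $C_{M+1}=\Omega$. There are two kinds of tests in round $t\ge2$.

- The *Ladder test* fires if $f_t$ is accepted. Its region is $\{d_t\ne0\}$, and its level is the least $s\ge1$ with $2v_t<V_s$.
- The *audit* $(m,\tau)$, for $1\le m\le M$ and $\tau=\pm1$, has region $U=\{d_t=\tau\}\setminus C_m$. If this set has $\mu$-measure above $V_m$, we replace it by a subset of measure $V_m$, chosen by a fixed rule. The level is the least $s\ge1$ with $\mu(U)\le V_s$, so $s\le m$. If this is the $j$-th test of the run, it fires when
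$$\tau\cdot\mathrm{dev}(U)>Ka_s\,(2-\xi_j/L).\tag{4}$$
Here $\xi_1,\xi_2,\dots$ are independent exponential variables of mean one.

In each round we go through the $2M$ audits in a fixed order, and start again whenever one fires. After a full pass in which all are silent, we perform the Ladder test.

Let $J=k+2M(k+2nM)$, and call the run *good* if $\xi_1,\dots,\xi_J\le L$. In a good run,
$$\text{a silent audit has }\tau\,\mathrm{dev}(U)\le2Ka_s,\qquad\text{a fired audit has }\tau\,\mathrm{dev}(U)>Ka_s.\tag{5}$$
In particular, a fired audit has $S(U)+\mu(U)>1$. Fired audits with the same index $m$ have disjoint regions, so at most $2nM$ audits fire in total. A good run therefore ends within $J$ tests.

**Claim 3.2.** *Suppose that the Ladder test of round $t$ fires with level $s\le m\le M$. With $C_m$ as it stands just before that test, $\mathrm{dev}(d_t\mathbf 1_{\Omega\setminus C_m})\le4Ka_s$.*

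*Proof.* Let $U_\tau=\{d_t=\tau\}\setminus C_m$. We show $\tau\,\mathrm{dev}(U_\tau)\le2Ka_s$ for both signs. If $\mu(U_\tau)\le V_s$, then $U_\tau$ itself was audited in the last pass, at a level at most $s$, and the audit was silent. If $\mu(U_+)>V_s$, then $\mathrm{dev}(U_+)\le v_t-V_s<0$.

It remains to exclude $\mu(U_-)>V_s$. In that case the audited set $U\subseteq U_-$ has $\mu(U)\ge V_s$, and its level $r$ satisfies $V_r\le4\mu(U)$. Since the audit was silent,
$$v_t\ge S(U)\ge\mu(U)-2Ka_r\ge\mu(U)-V_r/8\ge V_s/2.$$
This contradicts the definition of $s$. ∎

**Records and tilts.** The *record* $T$ of a run lists the outcome of each test, including the pair $(P_t,Q_t)$ when a Ladder test fires. The outcomes so far determine the next test, the current sets $C_m$, and whether the run has ended. The whole record determines $\sigma$. Let $\mathcal T$ be the finite set of records of good runs.

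Fix $0\le m\le M$. Call a fired test *small* if its level is at most $m$, and *large* otherwise. Let $b_m$ be the number of large tests. The *new part* of a small test is its region minus the set $C_m$ as it stood just before the test. The new parts partition the final set $C_m$. Define $\theta_m\colon\Omega\to\{-1,0,1\}$ by
$$\theta_m=\begin{cases}-d_t&\text{on the new part of a small Ladder test in round }t,\\ \tau&\text{on the region of a fired audit }(m,\tau),\\ \sigma&\text{on }C_{m+1}\setminus C_m\text{, taken at the end of the run},\\ 0&\text{elsewhere.}\end{cases}$$
These cases are disjoint, because a fired audit with index $m$ is small and its whole region is new. Define also $\kappa_m$ to equal $\lambda_s/K$ on the new part of each small audit of level $s$, whatever its index, and $0$ elsewhere. The objects $b_m,\theta_m,\kappa_m$ are functions of the record.

**Claim 3.3.** *For each $0\le m\le M$, the probability that the run is good and the following inequality fails is at most $2e\sqrt n\,e^{-L}$:*
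$$\mathrm{dev}(\theta_m)\le\lambda_mS(\theta_m^2)+2(S+\mu)(\kappa_m)+a_m(b_m+1).\tag{6}$$

*Proof.* Write $\lambda=\lambda_m$, and write $\theta^T,\kappa^T,b^T$ for the objects attached to a record $T\in\mathcal T$. Every test of $T$ can be evaluated on an arbitrary finite counting measure $N$ in place of $S$. Let $E_T$ be the set of pairs $(N,\xi)$, with $\xi\in[0,\infty)^J$, on which every test of $T$ has its recorded outcome.

Draw independent Poisson processes $N^0,N^1,N^2$ with intensities $(1-\lambda)\mu$, $\lambda\mu$ and $\lambda\mu$. Call the points of $N^\star=N^1+N^2$ *optional*. Draw also a vector $\eta$ of $J$ independent exponentials of mean one. For each $T$, let
$$N_T=N^0+N^1|_{\{\theta^T\ge0\}}+N^2|_{\{\theta^T=1\}}.$$
This is a Poisson process with intensity $(1+\lambda\theta^T)\mu$. If the $j$-th test of $T$ is a small audit of level $s$ with new part $A$, put $\gamma^T_j=(\lambda_s/K)N^\star(A)$. Otherwise put $\gamma_j^T=0$. Say that $T$ *fits* if $(N_T,\eta-\gamma^T)\in E_T$. The *advice* of $T$ is the list of positions and outcomes of its large tests.

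We first show that **at most one record with given advice fits**. Suppose that $T\ne T'$ both fit and have the same advice. Let $j$ be the first position at which they differ. The $j$-th test is the same in both, as is the set $C=C_m$ just before it. On $C$ we have $\theta^T=\theta^{T'}$, and hence $N_T=N_{T'}$. Because the advice agrees, test $j$ is large in neither record. By symmetry, assume that it is small in $T$. In $T'$ it is then small or silent.

*Case 1: test $j$ is the Ladder test of round $t$.* We have $\theta^T=-d_t$ on its new part. So $N_T$ contains no optional point of $\{d_t=1\}\setminus C$ and every optional point of $\{d_t=-1\}\setminus C$. The counts under $N_{T'}$ therefore satisfy $P'\ge P$ and $Q'\le Q$. By monotonicity the test fires in $T'$, so it is small there. But then $\theta^{T'}=-d_t$ on the new part as well. It follows that $(P',Q')=(P,Q)$, a contradiction.

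*Case 2: test $j$ is an audit with region $U$ and level $s$.* It must be silent in $T'$. We have $|N_T(U)-N_{T'}(U)|\le N^\star(U\setminus C)$. The noise used for $T'$ is larger by $\gamma_j^T$, which lowers the threshold in (4) by $Ka_s\gamma_j^T/L=N^\star(U\setminus C)$. So the audit fires in $T'$ too, again a contradiction.

There are at most $(2J(n+1)^2)^b$ advice lists of length $b$. For large enough $c$ we have $e^L\ge4J(n+1)^2$, and so
$$\sum_{T\in\mathcal T}e^{-Lb^T}\Pr\{T\text{ fits}\}\le\sum_{b\ge0}2^{-b}=2.\tag{7}$$

Next we bound $\Pr\{T\text{ fits}\}$ from below for a fixed $T$. Since $\sum_j\gamma_j^T=N^\star(\kappa^T)$, shifting the exponential density gives
$$\Pr\{T\text{ fits}\}=\mathbb E\Big[e^{-N^\star(\kappa^T)}\,\mathbf 1_{E_T}(N_T,\xi)\Big].$$
Given $N_T$, each of its points is optional with probability at most $2\lambda$. The optional points outside $N_T$ form an independent Poisson process of intensity at most $2\lambda\mu$. Thus
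$$\mathbb E[N^\star(\kappa^T)\mid N_T]\le2\lambda(N_T+\mu)(\kappa^T),$$
and Jensen's inequality lets us replace $N^\star(\kappa^T)$ by this bound.

Now let $N$ be a Poisson process with intensity $\mu$. Since $\lambda\le1/2$, the density of the law of $N_T$ with respect to that of $N$ is
$$\exp\!\big(N(\log(1+\lambda\theta^T))-\lambda\mu(\theta^T)\big)\ \ge\ \exp\!\big(\lambda(N-\mu)(\theta^T)-\lambda^2N((\theta^T)^2)\big).$$
Substituting into (7) yields $\sum_T\mathbb E[\mathbf 1_{E_T}(N,\xi)\,e^{Z_T(N)}]\le2$, where
$$Z_T(N)=\lambda(N-\mu)(\theta^T)-\lambda^2N((\theta^T)^2)-2\lambda(N+\mu)(\kappa^T)-Lb^T.$$

The process $N$ has exactly $n$ points with probability at least $1/(e\sqrt n)$, and conditioned on this it is distributed as $S$. A good run with record $T$ has $(S,\xi)\in E_T$. Hence, for the record $T$ of the actual run,
$$\mathbb E\big[\mathbf 1_{\rm good}\,e^{Z_T(S)}\big]\le2e\sqrt n.$$
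Inequality (6) says that $Z_T(S)\le L$, so Markov's inequality proves the claim. ∎

**Summing over the scales.** Consider a good run in which (6) holds for every $m$. Writing $s$ for the level of each test, put
$$W=\sum_{\text{fired Ladder tests}}a_s,\qquad\Phi=\sum_{\text{fired audits}}a_s,\qquad G=\sum_{\text{fired audits}}\tau\,\mathrm{dev}(U).$$
By (5), every term of $G$ is positive and $\Phi\le G/K$. A fired audit has $\mu(U)\le V_s$ and $S(U)\le V_s+\tau\,\mathrm{dev}(U)$.

We sum (6) over $m=0,\dots,M$. The sets $C_{m+1}\setminus C_m$ partition $\Omega$, and each fired audit contributes to $\theta_m$ for exactly one $m$. By Claim 3.2, the left-hand sides add up to at least
$$\mathrm{dev}(\sigma)+G-4KMW.$$
We bound the three terms on the right in turn.

*First term.* For $m<M$, the function $\theta_m$ vanishes outside $C_{m+1}$, while $\theta_M^2\le\mathbf 1_{C_M}+\sigma^2$. A region of level $s$ thus matters only for $m\ge s-1$, and $\sum_{m\ge s-1}\lambda_m=4\lambda_s$. The region of a Ladder test holds fewer than $V_s/2$ sample points. Therefore
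$$\sum_m\lambda_mS(\theta_m^2)\le2W+4\Phi+4\lambda_0G+\lambda_MS(\sigma^2).$$

*Second term.* We have $\kappa_0=0$, and $(S+\mu)(\kappa_m)\le(2\Phi+\lambda_0G)/K$ for each $m\ge1$. These terms add up to at most $(M/K)(4\Phi+2\lambda_0G)$.

*Third term.* A test of level $s$ is large only for $m<s$, and $\sum_{m<s}a_m\le a_s$. Hence $\sum_ma_m(b_m+1)\le W+\Phi+2a_M$.

After we substitute $\Phi\le G/K$, the coefficient of $G$ on the right is at most
$$\frac5K+4\lambda_0+\frac{4M}{K^2}+\frac{2M\lambda_0}K\le\frac5{16}+\frac1{64}+\frac1{64}+\frac1{2048}<1.$$
So $G$ can be dropped from both sides, which leaves
$$\mathrm{dev}(\sigma)\le(4KM+3)W+2a_M+\lambda_MS(\sigma^2).$$
An accepted round of level $s$ has $V_s\le8(v_t+V)$, so this gives the stated bound. The bound does not involve the auditor. It fails with probability at most
$$(n+1)\big(J+2e\sqrt n\,(M+1)\big)e^{-L}\le e^{-L/2}$$
when $c$ is large enough. ∎

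For a single comparison fixed in advance, the sampling error is of order $\sqrt{v_j}/n$. The next corollary says that, up to logarithms, these errors may simply be added over the accepted rounds. From here on, $0<\delta<1$ and $\Lambda=\log(kn/\delta)$.

**Corollary 3.4.** *For every monotone Ladder and every analyst, with probability at least $1-\delta$, for all $t\le k$,*
$$|\Delta_t-\Delta_t^*|\le O\!\left(\frac{\log^{3/2}n}n\right)\sum_{j\in\mathrm{Acc}_t}\sqrt{\Lambda\,(v_j+\Lambda\log n)}.$$

*Proof.* Let $L$ be a large constant multiple of $\Lambda$, and let $V=2^{16}L\log_2(2n)$. Apply Theorem 3.1 to the first $t$ rounds with $\sigma=\pm(\ell_{f_1}-\ell_{g_t})$, and take a union bound over $t$, the sign and $M$. Note that $\mathrm{dev}(\sigma)=\pm n(\Delta_t-\Delta_t^*)$.

We may assume that $\mathrm{Acc}_t\neq\emptyset$. Put $H=\sum_{j\in\mathrm{Acc}_t}\sqrt{v_j+V}\ge\sqrt V$. Since $\sigma=\pm\sum_{j\in\mathrm{Acc}_t}d_j$, we have $S(\sigma^2)\le\min\{n,\sum_jv_j\}\le\min\{n,H^2\}$. Take the least $M\ge1$ with $2^M\sqrt V\ge\min\{\sqrt n,H\}$. The last two terms in the parentheses of the theorem are then at most $2H$ and $H$. ∎

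## 4 A guarantee for the parameter-free Ladder

The paired test requires each update to display about $z$ times its own sampling error. Together with Theorem 3.1, this gives a relative guarantee.

**Theorem 4.1.** *Let $\sqrt{\Lambda\log n}\le z\le\sqrt n$, and put $\psi(x)=x\log^{3/2}(2/x)$ with $\psi(0)=0$. Against every analyst, with probability at least $1-\delta$, the mechanism of Figure 1 satisfies*
$$|\Delta_t-\Delta_t^*|\le O\!\left(\frac{\sqrt\Lambda}z\,\psi(\Delta_t)\right)\ \text{ for all }t\le k,\qquad \mathrm{lberr}\le O\!\left(\frac{\sqrt\Lambda}z\,\psi(\Delta_k)+\frac z{\sqrt n}\right).$$
*In particular, if $0<\varepsilon<1$ and $z$ is at least a suitable constant times $\varepsilon^{-1}\sqrt\Lambda\log^{3/2}n$, then $(1-\varepsilon)\Delta_t\le\Delta_t^*\le(1+\varepsilon)\Delta_t$ for all $t$.*

*Proof.* Take $L$ as in Corollary 3.4. Let $V$ be a constant multiple of $z^2$ that is at least $2^{16}L\log_2(2n)$. By a union bound, Theorem 3.1 holds for all $M$ and for the $O(k)$ choices of $\sigma$ below. Put $H_t=n\Delta_t/\zeta$. By (2), an accepted round has $v_j+V=O(v_j)$. So for $\sigma$ determined by the first $t$ rounds,
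$$\mathrm{dev}(\sigma)\le O(\sqrt\Lambda)\left(M^{3/2}H_t+2^M\zeta+\frac{S(\sigma^2)}{2^M\zeta}\right).\tag{8}$$

For the first bound take $\sigma=\pm(\ell_{f_1}-\ell_{g_t})$. If $\Delta_t=0$, then $g_t=f_1$ and there is nothing to prove. Otherwise $H_t>\zeta$ and $S(\sigma^2)\le\min\{n,H_t^2\}$. Take the least $M\ge1$ with $2^M\ge\min\{1/\Delta_t,H_t/\zeta\}$. Then $M\le\log_2(2/\Delta_t)\le\log_2(2n)$, and the last two terms of (8) are at most $2H_t$ and $H_t$. Dividing by $n$ gives the bound.

For the second bound take $t=k$ and $\sigma=\pm\ell_{f_i}$. Take the least $M\ge1$ with $2^M\ge\min\{1/\Delta_k,\sqrt n/\zeta\}$. The last two terms of (8) are now $O(H_k+\sqrt n)$. Apply (3) and use $\sqrt\Lambda=O(z)$.

The final statement holds because a positive $\Delta_t$ is at least $1/n$. ∎

The guarantee is cumulative. It compares the current leader with the first submission, and makes no claim about a later update taken in isolation.

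### 4.1 A lower bound on leaderboard accuracy

A spurious fraction of order $\sqrt{\log k}/z$ does occur, at every scale of progress. Multiple testing alone produces it.

**Theorem 4.2.** *Let $1\le z\le\sqrt n/2$, and let $B,q$ be positive integers with $B\le n/(2\zeta^2)$ and $Bq<k$. Put $\varepsilon=\frac12\min\{1,\sqrt{\log(eq)}/\zeta\}$. For the $0/1$-loss there are a distribution and an analyst such that $\mathbb E\Delta_k=\Theta(Bz^2/n)$ and, on every sample,*
$$\Delta_k-\Delta_k^*\ge\varepsilon\Delta_k\qquad\text{and}\qquad\mathrm{lberr}\ge\varepsilon\Delta_k.$$

*Proof.* All labels are $1$. The domain contains $B$ disjoint blocks, each of probability $2\zeta^2/n$. Every point also carries $q$ independent bits, each equal to one with probability $(1-\varepsilon)/2$.

The analyst submits $f_1\equiv0$ and then visits the blocks in order. In a given block, its $i$-th attempt changes the leader's prediction to $1$ on the points of the block whose $i$-th bit is one. It moves on after an acceptance or after $q$ attempts. In any remaining rounds it resubmits the leader.

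Every attempt has $Q_t=0$, so it is accepted exactly when $P_t>\zeta^2$. It then displays progress above $\zeta^2/n$, while its real progress is $(1-\varepsilon)\zeta^2/n$. This proves the first inequality. At the last acceptance the leader has the smallest true loss so far, and $R_1=R_{\mathcal D}(f_1)=1$. This proves the second.

The blocks hold $2B\zeta^2$ sample points in expectation, so $\mathbb E\Delta_k\le2B\zeta^2/n$. For the other direction, put $r=\lfloor2\zeta^2\rfloor\ge2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [KB80]. So with that probability a given block holds at least $r$ points. An attempt then succeeds if a strict majority of $r$ fixed points of the block have their bit set, because $(r+1)/2>\zeta^2$.

For fair bits, a strict majority has probability at least $1/4$. Under our biased bits, the likelihood ratio of the fair law has second moment $(1-\varepsilon^2)^{-r}$. By Cauchy–Schwarz, the event has probability at least
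$$\frac{(1-\varepsilon^2)^r}{16}\ge\frac{e^{-4\varepsilon^2\zeta^2}}{16}\ge\frac1{16eq}.$$
These events are independent across the $q$ bits. Each block therefore yields an acceptance with probability at least $\frac12(1-e^{-1/(16e)})>1/90$, and $\mathbb E\Delta_k\ge B\zeta^2/(90n)$. ∎

For $k\ge n^2$ we may take $q=\lfloor\sqrt k\rfloor$. For small constant $\delta$, the first bound of Theorem 4.1 is then tight up to the factor $\log^{3/2}(2/\Delta_t)$. In the worst case over all amounts of progress there is no gap.

**Corollary 4.3.** *For $k\ge n$ and $1\le z\le\sqrt n/2$, the largest expected leaderboard error of the mechanism, over all distributions, analysts and $\{0,1\}$-valued losses, is*
$$\Theta\!\left(\min\left\{1,\ \frac{\sqrt{\log(ekz^2/n)}}z+\frac z{\sqrt n}\right\}\right).$$

*Proof.* For the upper bound, the counting argument of [BH15] suffices. By (2) there are at most $\beta=n/\zeta^2$ updates, where $1\le\beta\le k$. A submission is determined by its round, by $R_1$, and by the sets of earlier update times and scores. The number of possible submissions is thus at most
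$$F=k(n+1)\sum_{b\le\beta}\binom kb\binom nb\le k(n+1)(ek/\beta)^{2\beta}.$$
Since $\beta\log(ek/\beta)\ge\log(ek)$, we have $\log F=O(\beta\log(ek/\beta))$. By Hoeffding's bound, the expected largest error of an empirical loss among these submissions is at most $\sqrt{\log(2F)/(2n)}$. Now apply (3).

For the first term of the lower bound, use Theorem 4.2 with $B=\lfloor n/(2\zeta^2)\rfloor$ and $q=\lfloor(k-1)/B\rfloor\ge k\zeta^2/(2n)$.

For the second term, let $\Pr\{y=1\}=\frac12+\zeta/(4\sqrt n)$, and submit $f_1\equiv0$ and $f_2\equiv1$. Then $v_2=n$, and $P_2-Q_2$ has mean $\zeta\sqrt n/2$ and variance at most $n$. By Cantelli's inequality, $f_2$ is rejected with probability at least $1/5$. In that case $R_2=R_1$, although the best true loss has dropped by $\zeta/(2\sqrt n)$. One of the two scores is then off by at least half that amount. ∎

In particular, the error is constant for $z=1$ and $k=n$. When $k$ is polynomial in $n$, the best critical value has order $(n\log n)^{1/4}$ and gives error $\Theta((\log n/n)^{1/4})$. No choice of $z$ recovers the worst-case rate of the fixed-step Ladder.

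## 5 The empty-cell attack

We used the assumption that the loss takes only two values, and some such assumption is necessary. With a real-valued loss, the analyst can improve every prediction by the same tiny amount. The difference then has no variance, so it is significant at every level. Each such update can carry a question about the sample.

Let $n\ge4$ be even, and let the input be uniform on the *cells* $1,\dots,n/2$. Let $Y=\{0,1/n,\dots,1\}$ and $\ell(u,y)=|u-y|$, and let every label be $0$. The attack is as follows.

1. Submit $f_1\equiv1/2$.
2. For $i=1,\dots,n/2$, take the current leader, lower it by $1/n$ everywhere, raise it by $1/2$ on cell $i$, and submit the result.

**Theorem 5.1.** *For every $z\ge1$, all submissions of this attack have true loss $1/2$, and the mechanism of Figure 1 has expected leaderboard error at least $1/32$.*

*Proof.* There are at most $n/2$ decreases, and each cell is raised at most once, so all predictions lie in $Y$. Each modification changes the true loss by $-\frac1n+\frac12\cdot\frac2n=0$.

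Assume inductively that the displayed score equals the leader's empirical loss. If cell $i$ holds $r$ sample points, the submission improves this loss by $(1-r/2)/n$. For $r\ge2$ it is rejected. For $r=1$ the improvement is $1/(2n)$ and the required margin is $z/(2n)$, so it is again rejected. For $r=0$ the sample standard deviation is zero, and the submission is accepted. The score drops by exactly $1/n$, which preserves the inductive assumption.

The final score is therefore $1/2$ minus $1/n$ times the number of empty cells. The expected drop is $\frac12(1-2/n)^n\ge1/32$. ∎

Taking square roots of the predictions gives the same attack for the squared loss.

## 6 Conclusion

For classification, both objections to the paired test can be met by raising its critical value. A polylogarithmic value makes the displayed progress accurate to within a small relative error, with no noise and no sample splitting. Corollary 3.4 also applies to an analyst who merely keeps each change that lowers the test error. If rejected attempts reveal nothing beyond their rejection, the total bias is governed by the sampling errors of the changes that were kept.

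Our constants are too large to recommend a numerical value of $z$. The main question left open is whether the factor $\log^{3/2}(2/\Delta)$ in Theorem 4.1 can be removed. More ambitiously, is a constant multiple of the Bonferroni critical value always enough to make most displayed progress real?
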